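# Convergence of Real-Time Dynamic Programming using a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Trial-based real-time dynamic programming (DP) learns optimal costs for the part of a state space that matters for control. We give a short, self-contained proof of the convergence theorem of Barto, Bradtke, and Singh under its original hypotheses: a finite undiscounted problem with a proper policy, positive immediate costs outside the goal set, and initial costs that are non-overestimating and zero on goals. Arbitrary additional backups are allowed, and the stored costs need not change monotonically. The proof applies one elementary maximum principle twice and uses no convergence theorem for asynchronous DP. It shows that, with probability one, costs converge to their optimal values on all states reachable from the start states under an optimal policy, which may depend on the run. The stronger assertion covering every optimal policy is false under these hypotheses, as a six-state example shows. We prove it under each of four additional conditions.

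## 1 Introduction

A controller that plans while it acts can concentrate its computation on the states it actually meets. Real-time DP, introduced by Barto, Bradtke, and Singh [2, 3], does this by backing up the cost of the current state, and possibly of other states, and then acting greedily. Their Trial-Based Real-Time DP Theorem says that, in a stochastic optimal path problem with positive costs, optimistic initial estimates are enough to make this procedure find optimal costs along optimal trajectories.

The original proof has several layers. It reduces the late behavior of the algorithm to asynchronous DP on a smaller decision problem. Convergence for that problem comes from a general theorem on asynchronous iterations, whose hypotheses are checked using a convergence theorem for undiscounted synchronous DP. A separate argument shows that goals are reached.

In this article we replace these layers by one extremal choice: *among the states where two functions $g$ and $h$ have the largest difference $h-g$, look at one where $g$ is smallest.* Applied to the lower and upper limits of the stored costs, this choice shows that the costs converge. Applied to their limit and the optimal evaluation function, it shows both that every trial ends and that the limit is optimal on the states visited infinitely often. The only result from DP that we need is the Bellman Optimality Equation, with its description of the optimal policies, and we include a proof of it.

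One point about the statement needs care. The theorem in ref. [2] concerns the states reachable from start states "using an optimal policy." If there are several optimal policies, this may refer to one of them or to all of them, and the proof given there asserts the latter. We prove the first reading with no added hypotheses. The second reading is false in general, so we give a counterexample and prove it under additional conditions. The two readings coincide when optimal actions are unique.

Section 2 reviews earlier work, and Section 3 defines the problems. Section 4 describes the algorithm and states the results, which are discussed in Section 5. The counterexample is in Appendix A. The proof of the theorem occupies Appendices B and C, and Appendices D and E supply the remaining arguments.

## 2 Background

Korf [10] proved convergence of Learning-Real-Time-A\* (LRTA\*) for deterministic problems. Barto, Bradtke, and Singh [2, 3] treated stochastic problems by combining his ideas with the asynchronous convergence theory of Bertsekas and Tsitsiklis [4]. We keep two of their observations: backups preserve non-overestimation, and actions executed infinitely often cannot lead out of the set of states visited infinitely often. Bertsekas and Tsitsiklis [5] later analyzed the method as simulation-based value iteration, again building on asynchronous DP, with a conclusion about the states visited infinitely often.

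More direct arguments are available when the stored values move in one direction only, because they then converge simply by being bounded. Monotonicity underlies the analysis of labeled real-time DP by Bonet and Geffner [6], that of bounded real-time DP for reachability by Brázdil et al. [7], and the finite-horizon regret bounds of Efroni et al. [8]. The hypotheses of ref. [2] do not provide monotonicity: a backup can lower a non-overestimating cost.

The ingredients of our proof have precedents. Examining the states at which two bounds differ most is a standard form of the maximum principle, used for reachability problems by Brázdil et al. [7] and Kelmendi et al. [9]. Examining a state of least stored cost to exclude endless cycling goes back at least to Korf [10]. Proving convergence by comparing the upper and lower limits of a scheme is familiar from the work of Barles and Souganidis [1] on partial differential equations. Our contribution is to combine the two extremal choices in a lemma that gives convergence, termination, and optimality without monotone iterates. We are not aware of an earlier counterexample to the assertion about all optimal policies.

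## 3 Stochastic Optimal Path Problems

We largely use the notation of ref. [2]. The state set $S$ is finite, and each state $i$ has a finite nonempty action set $U(i)$. Action $u\in U(i)$ incurs the immediate cost $c_i(u)$ and leads to state $j$ with probability $p_{ij}(u)$. We call $j$ a *successor* of $u$ at $i$ if $p_{ij}(u)>0$. The goal set $G\subseteq S$ is absorbing, and all its immediate costs are zero. All other immediate costs will be assumed positive.

A *policy* $\mu$ assigns an action $\mu(i)\in U(i)$ to each state. It is *proper* if it reaches $G$ with positive probability from every state. Let $f^\mu(i)$ be the expected undiscounted total cost of following $\mu$ from $i$, and let $f^*(i)=\min_\mu f^\mu(i)$. A policy is *optimal* if $f^\mu=f^*$.

A nonempty set of *start states* is given. We write $R(\mu)$ for the set of states that $\mu$ reaches with positive probability from some start state, including the start states themselves. Paths are stopped on entering $G$. Nothing is lost by this, since the stored costs of all goal states will be correct at all times.

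### 3.1 The Optimality Equation

For a real-valued function $f$ on $S$, define

$$Q^f(i,u)=c_i(u)+\sum_{j\in S}p_{ij}(u)f(j),\qquad Tf(i)=\min_{u\in U(i)}Q^f(i,u).$$

An action attaining the minimum is *greedy for $f$* at $i$. From the definition, $f\le f'$ implies $Tf\le Tf'$, and $T(f+\delta)=Tf+\delta$ for every constant $\delta$.

If a proper policy exists, then $f^*$ is finite and satisfies the Bellman Optimality Equation

$$f^*=Tf^*. \tag{1}$$

We call an action *optimal* if it is greedy for $f^*$. A policy is optimal exactly when all its actions are optimal. These standard facts are proved in Appendix E.

## 4 Real-Time DP

### 4.1 Stages, Actions, and Trials

The algorithm produces evaluation functions $f_0,f_1,\ldots$ in stages. Stage $k$ *backs up* the states of a set $S_k\subseteq S$:

$$f_{k+1}(i)=\begin{cases}Tf_k(i)&\text{if } i\in S_k,\\ f_k(i)&\text{otherwise.}\end{cases}$$

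At each time step $t$ the controller observes the state $s_t$ and performs a finite, positive number of stages. The sets $S_k$ may be empty and may depend on the past in any way, except that a non-goal state $s_t$ must be backed up during step $t$.

If $s_t\notin G$, the controller then executes an action $u_t$ that is greedy for the latest evaluation function. Given the whole past, the next state is $j$ with probability $p_{s_tj}(u_t)$. (The proofs are unchanged if, as in LRTA\*, the action is greedy for the function held at the beginning of the step.)

If $s_t\in G$, the current *trial* ends and another begins. Every trial begins at a start state. If there are infinitely many trials, each start state begins infinitely many of them, with probability one. We do not assume that trials end.

For a given run, let $I$ be the set of states visited infinitely often. It is nonempty because $S$ is finite. Call an action *persistent* at a state if it is executed there infinitely often. Every non-goal state in $I$ has a persistent action.

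### 4.2 Convergence

**Theorem (Trial-Based Real-Time DP):** Suppose that 1) $f_0=0$ on $G$, 2) a proper policy exists, 3) $c_i(u)>0$ whenever $i\notin G$, and 4) $f_0\le f^*$. Then, however ties between greedy actions are broken, the following hold with probability one.

(a) The functions $f_k$ converge at every state to a limit $f_\infty\le f^*$.

(b) Every trial ends, $I$ contains every start state, and $f_\infty=f^*$ on $I$.

(c) Non-optimal actions are executed only finitely often, and there is an optimal policy $\mu$, possibly depending on the run, with $R(\mu)\subseteq I$. Hence the cost of every state reachable from any start state using $\mu$ converges to its optimal cost.

(d) If, at every non-goal state of $I$, all actions greedy for $f_\infty$ are persistent, then $R(\mu)\subseteq I$ for every optimal policy $\mu$.

The proof is given in Appendix C, using the lemma of Appendix B.

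### 4.3 Several Optimal Policies

Barto, Bradtke, and Singh require ties to be broken so that all greedy actions continue to be selected. Part (d) shows that this gives convergence for every optimal policy if the requirement is imposed on the actions greedy for the *limit*. Random tie-breaking among the *currently* greedy actions does not ensure this, because two actions can be tied in the limit without being tied at any late time. Appendix A shows that the conclusion can then fail. It also shows that the policy in part (c) cannot in general be chosen before the run.

Let $R$ be the union of the sets $R(\mu)$ over all optimal policies. Call the actions among which the controller may choose its *candidates*; in Section 4.1 these are the greedy actions. The controller is *fair* if, with probability one, each action that is a candidate at all but finitely many visits to a non-goal state of $I$ is persistent there. A controller making independent uniform choices among the candidates is fair.

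**Corollary (All Optimal Policies):** Under conditions 1–4, $f_k\to f^*$ on all of $R$ with probability one in each of the following cases:

(i) each non-goal state of $R$ has a unique optimal action;

(ii) $f_0\le Tf_0$, as holds for example when $f_0\equiv0$;

(iii) transitions are deterministic and the controller is fair;

(iv) the algorithm is modified so that the candidates are all actions whose current Q-values are within a fixed $\varepsilon>0$ of the minimum, and the controller is fair.

Case (iii) is the setting of Korf's theorem, and case (ii) covers the race track experiments with real-time DP in ref. [2]. Case (iv) shows that any positive tolerance in recognizing ties restores the stronger assertion for every problem and initial function satisfying conditions 1–4. The proof is in Appendix D.

## 5 Discussion

The proof separates the roles of the assumptions. Convergence of the stored costs is a deterministic fact, true for every schedule of backups and unrelated to the choice of actions. For this reason, backups away from the controller's trajectory need no separate treatment. The random transitions enter only in showing that persistent actions keep the system in $I$. Greedy control and non-overestimation then identify the limit on $I$.

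Compared with the original proof, we construct no auxiliary decision problem, so there is no second optimal evaluation function to reconcile with $f^*$. We also need no general asynchronous convergence theorem and no argument that costs diverge during an endless trial. Compared with the arguments that assume monotonicity, the general case costs only one more application of the same lemma. Like the original theorem, our results are asymptotic and assume that each state's cost is stored separately.

# Appendices

## A An Optimal Policy That Is Never Explored

Take a start state $s$, a goal state $z$, and four other states $x_1,x_2,y_1,y_2$. Every action at a non-goal state costs 1. At $s$ there are two actions, and action $a\in\{1,2\}$ leads to $x_a$. Every other state has one action. State $x_a$ leads to $y_a$, and $y_a$ leads to $z$ or back to $y_a$, each with probability $1/2$. Both policies are proper and optimal, and

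$$f^*(y_a)=2,\qquad f^*(x_a)=3,\qquad f^*(s)=4.$$

Set $f_0(x_1)=f_0(x_2)=3$ and $f_0=0$ elsewhere, so that conditions 1–4 hold. Back up only the current state, and break ties by tossing a fair coin.

The first decision at $s$ is a tie. Let $a$ be the action chosen and $b$ the other. A backup of $y_a$ replaces its cost $v$ by $1+v/2$, so that cost stays strictly below 2 forever. Every backup of $x_a$ therefore stores a cost strictly below 3. At all later visits to $s$, the Q-value of $a$ is below 4 while that of $b$ equals 4. Thus $b$ is never executed, and the cost of $y_b$ remains 0, although $y_b\in R$ and $f^*(y_b)=2$.

Convergence to $f^*$ on $R$ therefore fails on every run. Moreover, for each fixed optimal policy $\mu$, convergence to $f^*$ on $R(\mu)$ fails with probability $1/2$.

## B A Maximum Principle

**Lemma:** Assume condition 3. Let $g$ and $h$ be real-valued functions on $S$, let $X\subseteq S$ be nonempty, and let $D\subseteq X\setminus G$. Suppose each $i\in D$ has an action $u$, with all its successors in $X$, such that

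$$Q^g(i,u)\le g(i)\qquad\text{and}\qquad h(i)\le Q^h(i,u). \tag{2}$$

Then the maximum of $h-g$ over $X$ is attained at a state of $X\setminus D$. In particular, $X\setminus D$ is nonempty.

**Proof:** Among the states maximizing $h-g$ over $X$, choose $i$ with $g(i)$ least. Suppose $i\in D$. The inequalities (2) give

$$h(i)-g(i)\le\sum_j p_{ij}(u)\,[h(j)-g(j)],$$

so every successor $j$ is also a maximizer and hence has $g(j)\ge g(i)$. Then $Q^g(i,u)\ge c_i(u)+g(i)>g(i)$, contradicting (2). Q.E.D.

## C Proof of the Convergence Theorem

Here we prove the theorem of Section 4.2.

**Proof:** By induction on $k$, using Equation 1 and the nonnegativity of the immediate costs, we have $\min_j f_0(j)\le f_k\le f^*$ everywhere and $f_k=0$ on $G$.

*Step 1: The costs converge.* Let $g=\liminf_k f_k$ and $h=\limsup_k f_k$, and let $D=\{i: g(i)<h(i)\}$. Any $i\in D$ is a non-goal state that is backed up infinitely often. For each $\delta>0$ we eventually have $g-\delta\le f_k\le h+\delta$ on $S$, so every sufficiently late backup of $i$ stores a value between $Tg(i)-\delta$ and $Th(i)+\delta$. Hence

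$$Tg(i)\le g(i)\qquad\text{and}\qquad h(i)\le Th(i).$$

An action greedy for $g$ at $i$ therefore satisfies (2). The lemma with $X=S$ gives $\max(h-g)=0$, which proves (a).

*Step 2: With probability one, all successors of persistent actions lie in $I$.* Fix a time $t$ and a successor $j$ of an action $u$ at $i$. The probability that $u$ is executed at $i$ at least $N$ times after $t$, with none of the first $N$ executions leading to $j$, is at most $(1-p_{ij}(u))^N$. Let $N\to\infty$ and take the countable union over $t,i,u,j$. We disregard the resulting null set of runs.

*Step 3: Trials end, and the limit is optimal on $I$.* Let $u$ be persistent at $i\in I\setminus G$. State $i$ is backed up infinitely often, and $u$ is greedy there infinitely often. Passing to the limit gives

$$f_\infty(i)=Tf_\infty(i)=Q^{f_\infty}(i,u). \tag{3}$$

Also $f^*(i)\le Q^{f^*}(i,u)$ by Equation 1. By Step 2, the lemma applies with $X=I$, $D=I\setminus G$, $g=f_\infty$, and $h=f^*$. So the maximum of $f^*-f_\infty$ over $I$ is attained at a goal state in $I$, where it is zero. Since $f_\infty\le f^*$, the two functions agree on $I$. Since $I$ contains a goal state, every trial ends, and so every start state is in $I$. This proves (b).

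*Step 4: Policies.* If $u$ is persistent at $i$, then $f_\infty=f^*$ at $i$ and at all the successors, so Equation 3 says that $u$ is optimal. Actions that are not persistent are executed only finitely often. Let $\mu$ select a persistent action at each state of $I\setminus G$ and an optimal action elsewhere. Then $\mu$ is optimal, and $R(\mu)\subseteq I$ by (b) and Step 2. This proves (c).

Finally, if $u$ is optimal at $i\in I\setminus G$, then

$$f^*(i)=f_\infty(i)\le Tf_\infty(i)\le Q^{f_\infty}(i,u)\le Q^{f^*}(i,u)=f^*(i). \tag{4}$$

Thus $u$ is greedy for $f_\infty$. Under the hypothesis of (d) it is persistent, so its successors lie in $I$. This proves (d). Q.E.D.

## D Proof of the Corollary

**Proof:** In case (i), all optimal policies agree on $R\setminus G$. They therefore all have $R(\mu)=R$, and part (c) applies.

In case (ii), $f_k\le Tf_k$ implies $f_k\le f_{k+1}\le Tf_k\le Tf_{k+1}$. By induction and passage to the limit, $f_\infty\le Tf_\infty$ everywhere. Hence (4) holds for any optimal action $u$ at any state $i$ where $f_\infty(i)=f^*(i)$. It gives

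$$\sum_jp_{ij}(u)\,[f^*(j)-f_\infty(j)]=0.$$

The terms are nonnegative, so $f_\infty=f^*$ at every successor. Equality holds at the start states by (b), and so it spreads to all of $R$.

In case (iii), every stored cost is a value of $f_0$ plus a finite, possibly empty, sum of positive immediate costs. Only finitely many such numbers are at most $\max_i f^*(i)$. By (a), $f_k=f_\infty$ for all large $k$. Fairness now gives the hypothesis of (d).

In case (iv), Steps 1 and 2 are unaffected, since they do not use greediness. An action greedy for $f_\infty$ at $i\in I\setminus G$ is, by convergence, a candidate at all sufficiently late visits, so fairness makes it persistent. This gives the hypothesis of (d). It also supplies at each such state a persistent action satisfying Equation 3, which is all that Step 3 needs. Thus (b) holds, and the proof of (d) applies unchanged. Q.E.D.

## E Proof of the Optimality Equation

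We give the standard argument for the facts in Section 3.1, assuming conditions 2 and 3.

**Proof:** For a proper policy there is a $\delta>0$ such that, from every state, $G$ is reached within $|S|$ steps with probability at least $\delta$. The expected time to reach $G$ is then at most $|S|/\delta$, so $f^*$ is finite.

For every policy $\mu$, conditioning on the first transition gives

$$f^\mu(i)=Q^{f^\mu}(i,\mu(i)), \tag{5}$$

where infinite values are allowed and $0\cdot\infty=0$. Put $v_0=0$ and $v_{k+1}=Tv_k$. By induction, $0\le v_k\le v_{k+1}\le f^\mu$ for every $\mu$. Hence $v_k$ increases to a finite function $v$ with $0\le v=Tv\le f^*$.

Let $\mu$ be any policy greedy for $v$. Iterating $v(i)=Q^v(i,\mu(i))$ gives

$$v(i)=E_\mu\Big[\sum_{t=0}^{N-1}c_{s_t}(\mu(s_t))+v(s_N)\;\Big|\;s_0=i\Big].$$

Dropping the nonnegative term $v(s_N)$ and letting $N\to\infty$ gives $v\ge f^\mu\ge f^*$. Therefore $v=f^\mu=f^*$. This proves Equation 1 and shows that every policy greedy for $f^*$ is optimal. Conversely, Equations 1 and 5 show that every optimal policy is greedy for $f^*$. Q.E.D.
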